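# Attainable Gains of Distributed Adaptive Control For Buffer Networks With Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive controller should do better on a favourable plant than on the worst one, yet its minimax gain records only the worst. In this paper, we determine which gains one controller can guarantee simultaneously on all candidate models of a buffer network with unknown leak rates. We assume a standard local coupling condition, disturbances with an unknown amplitude bound, controllers that stabilise the whole parameter box, and candidate sets and targets that are monotone in the leaks. The answer is then a closed-form matrix inequality over priors, in which the variance of a leak acts as extra leakage. It is necessary for centralised policies and sufficient for policies that observe only their neighbors, without noise. It follows that, on every connected graph, not knowing the location of one drain leaves the worst-case gain unchanged. Several hidden drains cost at most a factor $\sqrt2$, and this is sharp already for two. An example shows that the amplitude bound cannot be dropped.

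## 1 Introduction

Minimax adaptive control treats the disturbance and the unknown parameters as a single adversary [1, 2]. Gain bounds for finite sets of linear models were obtained in [3] and extended to output feedback in [4]. Explicit solutions have recently appeared for systems on cones, fully actuated systems and single-input systems with an unknown input vector [5, 6, 7], and for a scalar peak criterion [8]. These results concern one worst-case number. The gap between the minimax gain and the optimal gain of each individual model was introduced in [9], but not determined. Under Gaussian noise, an adaptive controller can match the optimal average cost of almost every model [10]. An adversary, however, can make one model imitate another, so the guarantees on different models compete.

Buffer networks are a natural place to quantify this competition, because their optimal $\mathcal H_\infty$ gain has a closed form when the model is known [11]. Renganathan, Rantzer and Kjellqvist [12] let each node have an unknown leak rate, chosen independently of the others. They proposed a distributed least-squares controller and stated non-matching bounds for the worst-case gain. In their simulations, this controller comes to resemble the optimal controller in hindsight. This suggests two questions. If a target gain is attached to every candidate network, when can one controller meet all the targets? And what is the minimax gain when the leaks are not independent, as when a drain is known to exist but its location is not?

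*Contributions:* We answer both questions for amplitude-bounded disturbances and stabilising policies, under the coupling and monotonicity assumptions of §2.

1. Targets $\gamma_A$ are attainable if and only if
$$BB^\top+\operatorname{diag}\Big(\frac{m_i^2}{1-\sigma_i^2/g}\Big)\succeq gI$$
for every prior with $\max_i\sigma_i^2<g$. Here $B$ is the input matrix, $m_i$ and $\sigma_i^2$ are the mean and variance of the leak at node $i$, and $g$ is the mean of $\gamma_A^{-2}$. Centralised and distributed policies attain the same targets (see Theorem 2). Point-mass priors recover the formula of [11].
2. We obtain the sharp universal trade-off between worst-case and hindsight performance (see Corollary 1).
3. One hidden drain costs nothing on any connected graph, although fixed laws of the form used in [11] can lose a factor $\sqrt N$ on $N$ nodes. For two hidden drains, the sharp factor is $\sqrt2$ (see Theorem 3).
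4. Two examples delimit these results. Without the amplitude bound, the inequality is still necessary but no longer sufficient. The controller of [12] can be arbitrarily worse than no control, so the upper bound stated there fails (see Propositions 1 and 2).

Our controller builds on Blackwell's approachability argument [13], in the form familiar from regret matching [14]. Pairing it with an adversary that reveals nothing is an idea from repeated games with incomplete information [15]. A variance term for pairs of models already appears in the Riccati inequalities of [3], and signalling through control actions is classical [16]. To our knowledge, the characterisation and its consequences are new.

After the notations, §2 formulates the problem and §3 proves the characterisation. Hidden drains are treated in §4, and §5 concludes. The two examples are verified in the appendix.

## Notations

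The Euclidean norm is $|x|$, and $|x|_P^2:=x^\top Px$. The all-ones vector is $\mathbf 1$. The semidefinite order is $\succeq$, and $\lambda_{\min}$ is the smallest eigenvalue. A vector signal has value $x_t$ at time $t$, with entries $x_i(t)$.

## 2 Problem Formulation

### 2.1 Network Model

Consider a connected graph with $N\ge2$ nodes, degrees $d_i$ and incidence matrix $\mathcal I$. For $b>0$, put $B=b\mathcal I$ and $L=BB^\top$. The network evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\tag{1}$$
where $A=\operatorname{diag}(a_i)$, $u_t$ collects the edge flows and $w_t$ is the disturbance. We call $\delta_i=1-a_i$ the *leak* of node $i$ and write $\Delta=I-A$.

### 2.2 The Optimum With Known Dynamics

As in [11, 12], we impose the coupling condition
$$a_i^2+2b^2d_i<a_i\quad\text{for all } i.\tag{2}$$
It forces $a_i\in(0,1)$. A graph Laplacian is at most twice the degree matrix, so (2) also gives
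$$L\preceq\Delta-\Delta^2.\tag{3}$$
Under (2), the law $u=-B^\top\Delta^{-1}x$ is $\mathcal H_\infty$ optimal from $w$ to $(x,u)$ [11]. Its gain is
$$\gamma^\star(A)=\lambda_A^{-1/2},\qquad\lambda_A:=\lambda_{\min}(L+\Delta^2).\tag{4}$$

### 2.3 The Simultaneous Gain Problem

**Assumption 1.** The unknown matrix $A$ lies in a known nonempty compact set $\mathcal A$ of diagonal matrices satisfying (2).

Let $\underline A=\operatorname{diag}(\underline a_i)$ and $\overline A=\operatorname{diag}(\overline a_i)$ be the entrywise minimum and maximum of $\mathcal A$. The *box* is the set of diagonal matrices between them. By convexity, (2) and (3) hold throughout the box. To *open* node $i$ means to replace $a_i$ by $\underline a_i$, which gives the node its largest possible leak.

**Assumption 2.** Opening any node of a matrix in $\mathcal A$ gives a matrix in $\mathcal A$.

The product sets of [12] satisfy Assumption 2, and so do the correlated sets of §4.

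Policies are deterministic and causal, so $u_t$ may depend on $x_0,\dots,x_t$. A policy is *admissible* if, for every $A$ in the box, bounded disturbances give bounded $x$ and $u$. It is *distributed* if $u_t=-B^\top y_t$, where the potential $y_i(t)$ depends only on the states up to time $t$, and the potentials up to time $t-1$, of node $i$ and its neighbors. This is the information pattern of [12].

For a policy $\pi$, define
$$J_\gamma(\pi,A,W)=\sup_{T,\ \sup_t|w_t|\le W}\ \sum_{t=0}^T\big(|x_t|^2+|u_t|^2-\gamma^2|w_t|^2\big).\tag{5}$$
The *gain* $\gamma(\pi,A)$ is the infimum of those $\gamma>0$ for which (5) is finite for every finite $W$. The policy is not told $W$. Taking $W=\infty$ instead defines the *unrestricted gain* $\gamma_\infty(\pi,A)\ge\gamma(\pi,A)$, which corresponds to the games in [3, 12]. For a stabilising linear time-invariant law, both gains equal the $\mathcal H_\infty$ norm.

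A *profile* is a continuous map $A\mapsto\gamma_A\in(0,\infty)$ on $\mathcal A$. It is *monotone* if opening a node never increases $\gamma_A$. Constants and multiples of $\gamma^\star$ are monotone.

**Problem 1.** Determine the monotone profiles that are *attainable*, meaning that one admissible policy satisfies $\gamma(\pi,A)\le\gamma_A$ for all $A\in\mathcal A$.

### 2.4 Reducing Priors to Moments

Put $g_A=\gamma_A^{-2}$. A *prior* is a finitely supported probability distribution on $\mathcal A$. Its moments are
$$g=\mathbb E g_A,\qquad m_i=\mathbb E\delta_i,\qquad s_i=\mathbb E\delta_i^2,\qquad\sigma_i^2=s_i-m_i^2.$$
Write $\theta=(g,m,s)\in\mathbb R^{2N+1}$, and let $\theta_A$ be this vector for the point mass at $A$. The set $\Theta$ of all moment vectors is the convex hull of the $\theta_A$, and it is compact. Define
$$q_i=\max\{0,\,1-\sigma_i^2/g\},\qquad S=\{i:q_i>0\},\qquad f_i=m_i^2/q_i\quad(i\in S),$$
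and let $M=\operatorname{diag}(m_i)$ and $Q=\operatorname{diag}(q_i)$. A prior is *quiet* if $S$ contains every node, in which case we set $F=\operatorname{diag}(f_i)$. The condition of interest is
$$L+F\succeq gI\quad\text{for every quiet prior.}\tag{C}$$
Monotonicity extends it to the remaining priors.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let a monotone profile satisfy (C). Then, for every $\theta\in\Theta$ and every $\eta$ supported on $S$,
$$g|\eta|^2\le|\eta|_L^2+\sum_{i\in S}f_i\eta_i^2.\tag{6}$$

*Proof.* Take a prior with moments $\theta$, and open all nodes outside $S$ in each matrix of its support. The new prior has $g'\ge g$, the same means and variances on $S$, and zero variance elsewhere. It is therefore quiet, and $f_i'\le f_i$ on $S$. Applying (C) to it gives (6). ∎

## 3 Distributed Adaptive Controller With Matching Lower & Upper Bounds

Assumptions 1 and 2 are in force throughout this section.

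### 3.1 Design strategy

The residual $r_t=x_t+Bu_t-x_{t+1}$ is observed at time $t+1$. If the true matrix is $A$, then $w_t=\Delta x_t-r_t$. Collect the data in
$$z_t=\Big(-|r_t|^2,\ \ |x_t|^2+|u_t|^2,\ \ \big(2x_i(t)r_i(t)\big)_i,\ \ \big(-x_i(t)^2\big)_i\Big),\qquad Z_T=\sum_{t<T}z_t.$$
Expanding the square shows that
$$\langle(1,\theta),z_t\rangle=g\big(|x_t|^2+|u_t|^2\big)-|Mx_t-r_t|^2-\sum_i\sigma_i^2x_i(t)^2.\tag{7}$$
In particular, if the true matrix is $A$,
$$\langle(1,\theta_A),Z_T\rangle=\sum_{t<T}\Big(g_A\big(|x_t|^2+|u_t|^2\big)-|w_t|^2\Big).\tag{8}$$

The controller must keep (8) small for all $A$ at once. Let $\mu_t$ be the Euclidean projection of $Z_t$ onto the closed convex cone
$$\mathcal K=\{\omega(1,\theta):\omega\ge0,\ \theta\in\Theta\}.$$
To allow for communication delays, fix an integer $\tau\ge0$ and times $n(t)$ with $\max\{0,t-\tau\}\le n(t)\le t$. Write $\nu_t:=\mu_{n(t)}=\omega_t(1,\theta_t)$ and apply
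$$u_t=-B^\top K(\theta_t)x_t,\qquad K(\theta):=QM^{-1},\tag{9}$$
with $K=0$ when $\nu_t=0$. Thus $K_{ii}$ decreases with the uncertainty about node $i$. This lowers the potential of that node and draws flow towards it, which tests its leak.

### 3.2 Lower bound

The adversary can imitate the mean plant. Fix a quiet prior and vectors $\psi_t$, and run any policy on the plant $I-M$ with disturbance $g\psi_t$. The same trajectory arises on the plant $A$ under the disturbance
$$w_t^A=g\psi_t+(\Delta-M)x_t.\tag{10}$$
Since $\mathbb E|w_t^A|^2=g^2|\psi_t|^2+\sum_i\sigma_i^2x_i(t)^2$, we have
$$\begin{aligned}
\frac1g\,\mathbb E\Big[g_A\big(|x_t|^2+|u_t|^2\big)-|w_t^A|^2\Big]
&=|x_t|_Q^2+|u_t|^2-g|\psi_t|^2\\
&=|x_t-MQ^{-1}\psi_t|_Q^2+|u_t+B^\top\psi_t|^2\\
&\quad+\psi_t^\top(gI-L-F)\psi_t-2\psi_t^\top(x_{t+1}-x_t).
\end{aligned}\tag{11}$$
The second equality follows by substituting $x_{t+1}-x_t=-Mx_t+Bu_t+g\psi_t$.

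**Lemma 2.** If a profile violates (C), then every policy has $\gamma_\infty(\pi,A)>\gamma_A$ for some $A\in\mathcal A$. Every admissible policy has $\gamma(\pi,A)>\gamma_A$ for some $A\in\mathcal A$.

*Proof.* Choose a quiet prior and a vector $\psi$ with $\varepsilon:=\psi^\top(gI-L-F)\psi>0$. Both properties survive if all $\gamma_A$ are multiplied by a factor slightly above one. After this change, it suffices to make (8) unbounded above for some $A$.

Take $\psi_t=\psi$. Use the last expression in (11) for $t<T$ and the middle one for $t=T$. The sum over $t\le T$ is then at least
$$\varepsilon T-2\psi^\top x_T+|x_T|_Q^2-g|\psi|^2\ \ge\ \varepsilon T-|\psi|_{Q^{-1}}^2-g|\psi|^2.$$
This tends to infinity, so (8) is unbounded for some $A$ in the finite support of the prior. That proves the first claim.

If the policy is admissible, then $x$ is bounded, because $I-M$ lies in the box. The disturbances (10) are then bounded, which proves the second claim. ∎

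### 3.3 Upper bound and distributed implementation

**Lemma 3.** Let $\theta\in\Theta$ satisfy (6), and let $u_t=-B^\top Kx_t$ with $K=K(\theta)$. Then, whatever the value of $x_{t+1}$,
$$\langle(1,\theta),z_t\rangle\le g|x_t|_K^2-g|x_{t+1}|_K^2.\tag{12}$$

*Proof.* Write $x=x_t$, $x^+=x_{t+1}$, $e=x^+-x$, $y=Kx$ and $\eta=Kx^+$. Then $|u_t|^2=|y|_L^2$, and $v:=Mx-r_t$ equals $e+Mx+Ly$.

In (7), use $g-\sigma_i^2\le gq_i$ and $-|v|^2\le g^2|\eta|^2-2g\eta^\top v$. The vector $\eta$ is supported on $S$, so (6) gives $g|\eta|^2\le|\eta|_L^2+|x^+|_Q^2$. As $KM=Q$, we obtain
$$\begin{aligned}
\tfrac1g\langle(1,\theta),z_t\rangle
&\le|x|_Q^2+|y|_L^2+|\eta|_L^2+|x^+|_Q^2-2\eta^\top(e+Mx+Ly)\\
&=|e|_Q^2+|Ke|_L^2-2e^\top Kx^+\\
&=e^\top(Q+KLK-K)e+|x|_K^2-|x^+|_K^2.
\end{aligned}$$
By (3), $L\preceq M-M^2$. Since $0\le q_i\le1$, we have $q_i+q_i^2(1-m_i)/m_i\le q_i/m_i$. Hence $Q+KLK\preceq K$, and (12) follows. ∎

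**Lemma 4.** For every $A$ in the box and every $\theta\in\Theta$, the induced $1$-norm of $A-LK(\theta)$ is at most $\overline{\mathbf a}:=\max_i\overline a_i<1$.

*Proof.* Put $\beta_j=b^2d_jK_{jj}$. Column $j$ has absolute sum $|a_j-\beta_j|+\beta_j=\max\{a_j,2\beta_j-a_j\}$. Condition (2) for $I-M$ gives $2\beta_j\le2b^2d_j/m_j<1-m_j\le\overline{\mathbf a}$. ∎

**Theorem 1.** Let a monotone profile satisfy (C). Then the controller (9) is admissible. Moreover, there is a constant $C$, depending on $B$, $\mathcal A$, the profile and $\tau$, such that
$$\sum_{t<T}\big(|x_t|^2+|u_t|^2\big)\le\gamma_A^2\sum_{t<T}|w_t|^2+C\Big(\sum_{t<T}|w_t|^4\Big)^{1/2}\tag{13}$$
for all $A\in\mathcal A$, all disturbances and all $T$. In particular, (9) attains the profile.

*Proof.* Lemma 4 gives $\|x_t\|_1\le\sum_{l<t}\overline{\mathbf a}^{\,t-1-l}\|w_l\|_1$. Since $K(\theta)$ is bounded, the controller is admissible. Also, $|z_t|$ is at most a constant times $|x_t|^2+|w_t|^2$. Young's convolution inequality therefore yields
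$$\sum_{t<T}|z_t|^2\le C_1\sum_{t<T}|w_t|^4.\tag{14}$$

For $\nu=\omega(1,\theta)\in\mathcal K$, define
$$P(\nu)=\omega gK(\theta)=\omega\operatorname{diag}\big(\max\{0,\,g-s_i+m_i^2\}/m_i\big).$$
The map $\theta\mapsto gK(\theta)$ is bounded and Lipschitz on $\Theta$. For two points $\nu,\nu'$ of $\mathcal K$, we have $|\omega-\omega'|\le|\nu-\nu'|$ and $\omega'|\theta-\theta'|\le(1+|\theta|)|\nu-\nu'|$. So $P$ is Lipschitz on $\mathcal K$, with some constant $C_2$.

Projections are nonexpansive, so $|\mu_{t+1}-\mu_t|\le|z_t|$. Both $|\mu_t-\nu_t|$ and $|\nu_t-\nu_{t-1}|$ are therefore at most
$$h_t:=\sum_{l=1}^{\tau+1}|z_{t-l}|,$$
where terms with a negative index are zero. Multiply (12) by $\omega_t$ and sum. Using $x_0=0$, $P\succeq0$ and $|x_t|^2\le|z_t|$, we get
$$\sum_{t<T}\langle\nu_t,z_t\rangle\le\sum_{t=1}^{T-1}x_t^\top\big(P(\nu_t)-P(\nu_{t-1})\big)x_t\le C_2\sum_{t<T}h_t|z_t|.$$

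Let $\mathcal K^\circ$ be the polar cone of $\mathcal K$. By Moreau's decomposition, $Z_t-\mu_t\in\mathcal K^\circ$ and $|\mu_t|=\operatorname{dist}(Z_t,\mathcal K^\circ)$. Hence $|\mu_{t+1}|\le|\mu_t+z_t|$. Squaring and summing gives
$$|\mu_T|^2\le\sum_{t<T}\big(2\langle\nu_t,z_t\rangle+2h_t|z_t|+|z_t|^2\big)\le\big(2(C_2+1)(\tau+1)+1\big)\sum_{t<T}|z_t|^2,\tag{15}$$
where the last step uses the Cauchy–Schwarz inequality. Since $(1,\theta_A)\in\mathcal K$, the quantity (8) is at most $\langle(1,\theta_A),\mu_T\rangle$. Together with (14) and (15), this proves (13).

Finally, let $|w_t|\le W$ and $\gamma>\gamma_A$, and put $X=\sum_{t\le T}|w_t|^2$. By (13), the sum in (5) is at most
$$CW\sqrt X-(\gamma^2-\gamma_A^2)X\le\frac{C^2W^2}{4(\gamma^2-\gamma_A^2)}.$$
So $\gamma(\pi,A)\le\gamma_A$. ∎

We can now solve Problem 1.

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent for a monotone profile.

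1. It is attained by an admissible policy.
2. It is attained by an admissible distributed policy.
3. It satisfies (C).

*Proof.* Clearly 2 implies 1, and 1 implies 3 by Lemma 2. To show that 3 implies 2, we implement (9) in distributed form.

Divide time into blocks of $4N^2$ steps. Within a block, $K$ is constant and known to all nodes, starting with $K=0$. Let $y^\circ=Kx$ be the nominal potentials, and form $r_t$ and $z_t$ with the nominal input $-B^\top y_t^\circ$. From its own and its neighbors' states, node $i$ can compute the running sums of
$$r_i^2,\qquad x_ir_i,\qquad x_i^2,\qquad y_i^\circ(Ly^\circ)_i.$$
These $4N$ sums determine $Z_t$.

During each block, the values of the sums at the start of the block are flooded through the graph on a fixed schedule, with $N$ steps for each value. To send a number $v$ at time $t$, node $i$ applies
$$y_i(t)=y_i^\circ(t)+\xi_i(t),\qquad\xi_i(t)=2^{-t}\arctan v.$$
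Its neighbors know $y_i^\circ(t)$, so they recover $v$ at time $t+1$. At the end of the block, all nodes hold the same delayed $Z$ and compute the same next $K$.

The state and the nominal input are exactly those of (9), with $\tau=8N^2$, under the disturbance $w_t-L\xi_t$. The applied input differs from the nominal one by $-B^\top\xi_t$. By Lemma 4, all these signals are bounded in terms of $W$, so the policy is admissible. As $\sum_t|\xi_t|\le4\sqrt N$, the two differences change the sum in (5) by at most a constant independent of $T$ and $w$. Theorem 1 completes the proof. ∎

**Remarks:** The implementation relays network-wide statistics and needs exact observations. If the edges can carry messages, the offsets $\xi_i$ are unnecessary. We do not claim that $C$ is independent of $N$, or that the projection onto $\mathcal K$ is cheap for every profile.

### 3.4 Comparison with the optimum in hindsight

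**Corollary 1.** Consider networks satisfying Assumptions 1 and 2.

(a) Suppose that, at each node, the largest candidate leak is at most $\kappa>1$ times the smallest. Then the profile $\rho_\kappa\gamma^\star(A)$ is attainable, where
$$\rho_\kappa=\frac{\sqrt{2(1+\kappa)}}{1+\sqrt\kappa}<\sqrt2.$$
No smaller factor works for all such networks.

(b) Let $1\le\alpha\le\rho<\infty$. The profile $\min\{\alpha\gamma^\star(\overline A),\,\rho\gamma^\star(A)\}$ is attainable for all networks if and only if $\alpha^{-2}+\rho^{-2}\le1$.

*Proof.* Both profiles are monotone, so Theorem 2 applies. Put $c=2\sqrt\kappa/(1+\kappa)$, so that $\rho_\kappa^2=2/(1+c)$.

*Sufficiency in (a).* Let $\underline\delta_i$ and $\overline\delta_i$ be the smallest and largest leaks at node $i$. Averaging $L+\Delta^2\succeq\lambda_AI$ and $(\delta_i-\underline\delta_i)(\overline\delta_i-\delta_i)\ge0$ gives
$$L+\operatorname{diag}(s_i)\succeq\rho_\kappa^2gI,\qquad m_i^2\le s_i\le(\underline\delta_i+\overline\delta_i)m_i-\underline\delta_i\overline\delta_i.\tag{16}$$
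The last expression is at most $m_i^2(\underline\delta_i+\overline\delta_i)^2/(4\underline\delta_i\overline\delta_i)\le m_i^2/c^2$. Hence $m_i^2\ge c^2\sigma_i^2/(1-c^2)$. For $i\in S$ and $v=\sigma_i^2/g$, it follows that
$$\frac{s_i-f_i}{g}=v-\frac{m_i^2v}{g(1-v)}\le\frac{v(1-c^2-v)}{(1-c^2)(1-v)}\le\frac{1-c}{1+c}=\rho_\kappa^2-1.$$
The second inequality is equivalent to $(1-c-v)^2\ge0$. Together with (16), this gives (6), and in particular (C).

*Sufficiency in (b).* Take a quiet prior and put $\lambda=\lambda_{\min}(L+M^2)\ge\lambda_{\overline A}$. Then
$$\mathbb E\lambda_A\le\lambda_{\min}\big(L+\operatorname{diag}(s_i)\big)\le\lambda+g.$$
Since $g_A\le(\alpha^{-2}-\rho^{-2})\lambda_{\overline A}+\rho^{-2}\lambda_A$, we get $g\le\alpha^{-2}\lambda+\rho^{-2}g$. Hence $g\le\lambda$, and (C) follows from $F\succeq M^2$.

*Necessity.* Take two nodes with $\delta_2=1/2$ and $\delta_1\in\{b/\sqrt\kappa,\ b\sqrt\kappa\}$, and let $b\to0$. Condition (2) holds for small $b$, and $\lambda_A=(1+o(1))(b^2+\delta_1^2)$.

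Give the larger value of $\delta_1$ probability $1/(1+\kappa)$, so that $m_1=cb$ and $s_1=b^2$. If $g>(1+c)b^2$, this prior is quiet and $q_1>c$. Then $L_{11}+f_1<(1+c)b^2<g$, which violates (C). Every attainable profile therefore has $g\le(1+c)b^2$.

For the profile $\rho\gamma^\star$, we have $g/b^2\to2\rho^{-2}$, so $\rho\ge\rho_\kappa$. For the profile in (b), we have $\liminf g/b^2\ge\alpha^{-2}+\rho^{-2}$. Letting $\kappa\to\infty$ sends $c$ to zero and gives the claim. ∎

For example, a tenfold uncertainty in every leak costs less than $13\%$ in gain. By (b), exact worst-case optimality ($\alpha=1$) is incompatible with any universal hindsight factor.

In (a), the proof of Theorem 1 remains valid if $\Theta$ is replaced by the larger compact convex set defined by (16) and $g\ge\min_Ag_A$. Each projection is then a semidefinite program with $O(N)$ variables, and the candidate networks need not be enumerated.

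## 4 Networks With Hidden Drains

### 4.1 Setup

Let every leak take one of two values $\delta_-<\delta_+$, both satisfying (2) at every node. A node with leak $\delta_+$ is a *drain*. Let $\mathcal A_k$ be the set of networks with at least $k$ drains, where $1\le k\le N$. It satisfies Assumption 2, but for $k<N$ it is not a product set. We compare
$$\gamma_k^\dagger=\inf_{\pi\text{ admissible}}\ \max_{A\in\mathcal A_k}\gamma(\pi,A)\qquad\text{and}\qquad\gamma_k^\star=\max_{A\in\mathcal A_k}\gamma^\star(A).$$
These are the worst-case gains when the drain locations are unknown and known, respectively. Lemma 2, applied with a point mass, gives $\gamma_k^\dagger\ge\gamma_k^\star$.

For the lower bounds, we fix the graph and take
$$\delta_-=3Nb^2,\qquad\delta_+=b^{3/2},\qquad b\to0.\tag{17}$$
Condition (2) then holds for small $b$. The matrix $\delta_+^{-2}(L+\Delta^2)$ equals $b^{-1}\mathcal I\mathcal I^\top$ plus the diagonal indicator of the drains, up to $o(1)$. Its lowest eigenvector tends to a constant vector, so
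$$(\gamma_k^\star)^{-2}=(k/N+o(1))\,\delta_+^2.\tag{18}$$

### 4.2 Results & Discussion

**Theorem 3.** In this setting, the following hold.

(a) On every connected graph, $\gamma_1^\dagger=\gamma_1^\star$, and a distributed policy attains this value.

(b) For every $k$, $\gamma_k^\dagger\le\sqrt2\,\gamma_k^\star$. For $k=2$, no smaller constant holds for all networks.

(c) In the regime (17), every stabilising fixed law $u=-B^\top Kx$ with diagonal $K\succ0$ has gain at least $(1-o(1))\sqrt N\gamma_1^\star$ on some member of $\mathcal A_1$.

*Proof.* (a) Let $\Delta_j$ be the leak matrix whose only drain is $j$. We verify (C) for the constant profile with $g=\min_j\lambda_{\min}(L+\Delta_j^2)=(\gamma_1^\star)^{-2}$. Testing with $\mathbf 1$ shows that
$$g\le g_0:=\delta_-^2+(\delta_+^2-\delta_-^2)/N.$$
For a quiet prior, let $p_i$ be the probability that $i$ is a drain. Then $\sum_ip_i\ge1$, and
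$$m_i=\delta_-+p_i(\delta_+-\delta_-),\qquad\sigma_i^2=p_i(1-p_i)(\delta_+-\delta_-)^2.$$

We claim that $\sum_if_i\ge Ng_0$. Keep the largest probability, say $p_1$, and lower the others to values $p_i'$ so that the total is one. For $i\ne1$, we have $p_i'\le p_i\le p_1\le1-p_i'$, so no mean or variance increases. This change, and replacing $g$ by $g_0$, keep every $q_i$ positive and increase no $f_i$.

It is therefore enough to prove the claim when $\sum_ip_i=1$ and $g=g_0$. In that case,
$$\sum_i(f_i-g_0)=\sum_i\frac{s_i-g_0}{q_i}=(\delta_+^2-\delta_-^2)\sum_i\frac{p_i-1/N}{q_i}.$$
For $i\neq j$, we have $p_i(1-p_i)-p_j(1-p_j)=(p_i-p_j)(1-p_i-p_j)$ and $p_i+p_j\le1$. The numbers $1/q_i$ are thus ordered like the $p_i$. Chebyshev's sum inequality shows that the last sum is nonnegative, which proves the claim.

Return to the original prior and level $g$. The weights $\omega_j=(f_j-\delta_-^2)/(\delta_+^2-\delta_-^2)$ are nonnegative, and by the claim their sum $\Omega$ is at least one. Hence
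$$L+F\succeq\sum_j\frac{\omega_j}{\Omega}\,(L+\Delta_j^2)\succeq gI,$$
and Theorem 2 applies.

(b) The upper bound follows from Corollary 1(a). For sharpness, fix $\varepsilon>0$ and choose $N$ so large that $p=1/(N-1)$ satisfies $p(1+\varepsilon)<\varepsilon^2$. Use any connected graph in the regime (17).

Let node 1 be a drain, and place a second drain uniformly among the other nodes. At the level $g=(1+\varepsilon)p\,\delta_+^2$, we have $q_1=1$ and $q_i\ge\varepsilon/(1+\varepsilon)$ for $i\neq1$. So the prior is quiet, and for small $b$,
$$\mathbf 1^\top(L+F)\mathbf 1\le\Big(1+\frac{p(1+\varepsilon)}{\varepsilon}+o(1)\Big)\delta_+^2<(1+\varepsilon)\delta_+^2<Ng.$$
Thus (C) fails. Lemma 2 and (18) give
$$\Big(\frac{\gamma_2^\dagger}{\gamma_2^\star}\Big)^2\ge\frac{2(N-1)}{(1+\varepsilon)N}-o(1),$$
which can be made arbitrarily close to $2$.

(c) Put the only drain at a node $j$ with the largest $K_{jj}$, and take $w_t=\mathbf 1$. The steady state satisfies $\Delta x+Ly=\mathbf 1$ with $y=Kx$. At a node $i$ minimising $y_i$, we have $(Ly)_i\le0$, so $x_i\ge1/\delta_i$.

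If $i\ne j$, the gain is at least $1/(\sqrt N\delta_-)$. If $i=j$, then $x_l\ge x_j>0$ for all $l$, and
$$N=\sum_l\delta_lx_l\le(\delta_-+\delta_+/N)\sum_lx_l.$$
The gain is then at least $1/(\delta_-+\delta_+/N)$. Under (17), both bounds are at least $(1-o(1))N/\delta_+$. Comparing with (18) completes the proof. ∎

The last two results concern two nodes with
$$\delta_-=\delta,\qquad\delta_+=3\delta,\qquad b^2=\delta/4,\tag{19}$$
for which (2) holds when $\delta\le1/4$. The first shows that the amplitude bound is essential in Theorems 2 and 3(a), and that the last term of (13) cannot be replaced by a constant.

**Proposition 1.** For (19) with $\delta$ sufficiently small, every policy has $\gamma_\infty(\pi,A)>\gamma_1^\star$ for some $A\in\mathcal A_1$.

The second concerns the controller of [12]. It applies $u=-B^\top\hat\Delta^{-1}x$, where each $\hat\delta_i$ is the candidate leak with the smallest accumulated squared residual.

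**Proposition 2.** For (19) with $\delta\le1/120$, this controller has gain at least $\delta^{-3/2}/53$ on each of the four candidate networks. Zero input has gain at most $1/\delta$.

The disturbance in the proof makes the estimate switch forever, as conjectured in [12]. Theorem 2 of that paper asserts a finite game value whenever a certain cubic in $\gamma^2$ is nonnegative. For (19) and $\gamma=2/\delta$, that cubic equals $(24+o(1))\delta^{-3}$. Proposition 2 therefore contradicts the assertion for the network cost used in its proof. None of our arguments relies on it.

## 5 Conclusion

For bounded disturbances, admissible policies and Assumptions 1 and 2, the monotone gain profiles attainable on an uncertain buffer network are exactly those satisfying (C). Restricting the nodes to exact neighbor information loses nothing. The condition gives sharp comparisons with the optimum in hindsight, and it separates one hidden drain from two. For unrestricted disturbances, (C) is necessary but not sufficient, and the exact answer remains open. It is also open whether the remainder in (13) can be made uniform in the size of the network.

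## References

[1] G. Didinsky and T. Başar. Minimax adaptive control of uncertain plants. *IEEE CDC*, 1994.

[2] G. Vinnicombe. Examples and counterexamples in finite $L_2$-gain adaptive control. *MTNS*, 2004.

[3] A. Rantzer. Minimax adaptive control for a finite set of linear systems. *Learning for Dynamics and Control*, 2021.

[4] O. Kjellqvist and A. Rantzer. Output feedback minimax adaptive control. arXiv:2409.04115.

[5] A. Rantzer. Minimax optimal adaptive control for systems on cones. arXiv:2511.22758.

[6] A. Rantzer. On minimax optimal dual control for fully actuated systems. arXiv:2511.22753.

[7] A. Rantzer. Minimax optimal dual control: the single input case. arXiv:2604.18550.

[8] D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

[9] V. Renganathan, A. Iannelli and A. Rantzer. An online learning analysis of minimax adaptive control. arXiv:2307.07268.

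[10] F. Farokhi and K. H. Johansson. Adaptive control design under structured model information limitation: a cost-biased maximum-likelihood approach. arXiv:1208.2322.

[11] C. Lidström, R. Pates and A. Rantzer. H-infinity optimal distributed control in discrete time. *IEEE CDC*, 2017.

[12] V. Renganathan, A. Rantzer and O. Kjellqvist. Distributed adaptive control for uncertain networks. arXiv:2310.17364.

[13] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

[14] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68, 2000.

[15] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[16] N. R. Sandell and M. Athans. Solution of some nonclassical LQG stochastic decision problems. *IEEE Transactions on Automatic Control*, 19, 1974.

## Appendix

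### Proof of Proposition 1

The adversary fills the buffers while hiding the drain, and then reveals it. By (4),
$$(\gamma_1^\star)^{-2}=5\delta^2+b^2-\sqrt{b^4+16\delta^4}.$$
Use the constant level $g=(1-\delta)(\gamma_1^\star)^{-2}=5\delta^2+O(\delta^3)$. Let $n=\lceil\delta^{-3/2}\rceil$, and put
$$\psi_t=\varphi_t\mathbf 1,\qquad\varphi_t=\min\{t,2n-t\}/n,\qquad0\le t\le2n.$$
For $t<n$, apply (10) with the uniform prior on the two single-drain networks. For $t\ge n$, apply (10) with the point mass at the true network. The relevant quantities are as follows.

| Phase | $Q$ | $\mathbf 1^\top F\mathbf 1$ | $\mathbf 1^\top MQ^{-1}\mathbf 1$ |
|---|---|---|---|
| $t<n$ | $(4/5+O(\delta))I$ | $10\delta^2+O(\delta^3)$ | $5\delta+O(\delta^2)$ |
| $t\ge n$ | $I$ | $10\delta^2$ | $4\delta$ |

In both phases, $\psi_t^\top(gI-L-F)\psi_t=O(\delta^3)$.

Let $\Phi$ be the average, over the two networks, of $\sum_{t=0}^{2n}(|x_t|^2+|u_t|^2-|w_t|^2/g)$. It is the averaged sum of (11). Since $\psi_0=\psi_{2n}=0$,
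$$-2\sum_{t=0}^{2n}\psi_t^\top(x_{t+1}-x_t)=2\sum_{t=1}^{2n}(\psi_t-\psi_{t-1})^\top x_t.$$
Drop the terms $|u_t+B^\top\psi_t|^2$ and minimise over each $x_t$. With $M$ and $Q$ taken from the current phase, this gives
$$\Phi\ge\sum_{t=1}^{2n}\Big(2\varphi_t(\varphi_t-\varphi_{t-1})\,\mathbf 1^\top MQ^{-1}\mathbf 1-\frac{\mathbf 1^\top Q^{-1}\mathbf 1}{n^2}\Big)-O(n\delta^3).$$
The factors $2\varphi_t(\varphi_t-\varphi_{t-1})$ sum to $1+O(1/n)$ in the first phase and to $-1+O(1/n)$ in the second. Hence
$$\Phi\ge5\delta-4\delta-O(\delta^{3/2})\ge\delta/2$$
for small $\delta$, whatever the policy.

Replacing $\psi_t$ by $R\psi_t$ multiplies this lower bound by $R^2$. Letting $R\to\infty$, one of the two networks has $\gamma_\infty(\pi,A)\ge g^{-1/2}>\gamma_1^\star$. ∎

### Proof of Proposition 2

Comparing the two squared residuals shows that node $i$ selects $\hat\delta_i=3\delta$ when
$$H_i(t)=\sum_{l<t}x_i(l)\big(r_i(l)-2\delta x_i(l)\big)$$
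is positive, and $\hat\delta_i=\delta$ when it is negative. On any candidate network, the adversary can prescribe $r_t$ by choosing $w_t=\Delta x_t-r_t$.

Take $w_0=(1/2,1/2)$. For $t\ge1$, write $\zeta_t=x_1(t)$ and prescribe
$$r_1(t)=-r_2(t)=2\delta\zeta_t+e_t/\zeta_t,$$
where $e_1=-\delta/200$ and $e_t=(-1)^t\delta/100$ for $t\ge2$. Then $x_2(t)=1-\zeta_t$. With $\chi_i=\delta/\hat\delta_i\in\{1,1/3\}$, the dynamics are
$$\zeta_{t+1}=\zeta_t+v_t-r_1(t),\qquad v_t=\tfrac14\big(\chi_2(1-\zeta_t)-\chi_1\zeta_t\big).$$

The interval $[1/5,4/5]$ is invariant for $\zeta_t$. Indeed, $\zeta+v$ is increasing in $\zeta$, with $v\ge1/60$ at $\zeta=1/5$ and $v<0$ at $\zeta=4/5$. On this interval, $0<r_1\le2\delta\le1/60$. It also follows that $|w_t|^2\le(3\delta)^2+(5\delta)^2=34\delta^2$ for $t\ge1$.

For $t\ge2$, we have $H_2(t)<0$ and $H_1(t)=(-1)^{t-1}\delta/200$. So $\chi_2=1$, while $\chi_1$ equals $1$ at even times and $1/3$ at odd times. For even $t\ge2$, this means $v_t=1/4-\zeta_t/2$ and $3v_{t+1}=3/4-\zeta_{t+1}$. Therefore
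$$3v_{t+1}-v_t=\tfrac14+r_1(t)\ge\tfrac14,$$
and the Cauchy–Schwarz inequality gives $v_t^2+v_{t+1}^2\ge1/160$.

Since $|u_t|^2=v_t^2/b^2=4v_t^2/\delta$, the long-run average of $|u_t|^2$ is at least $1/(80\delta)$. The squared gain is thus at least $1/(2720\,\delta^3)$, and $2720<53^2$. With zero input, the gain is $\max_i1/\delta_i\le1/\delta$. ∎
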